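# Open-loop equilibria of linear-quadratic dynamic games can be arbitrary on any closed nowhere dense set of times

Claude

*Autonomous unpublished manuscript*

**Abstract** Open-loop equilibria of a convex linear-quadratic dynamic game with polyhedral, possibly shared, control constraints can be found from a differential variational inequality (DVI). We determine the closed sets of times on which they can be forced to behave arbitrarily, assuming that the control set is compact and the static variational inequality in the DVI is monotone. We construct one two-player nonzero-sum game with constant rational coefficients, box constraints, no state or terminal constraints, and costs that are strongly convex in each player's own control. For every horizon $0<T\le1$, every closed nowhere dense set $E\subset[0,T]$ and every measurable $w:E\to[0,1]$, this game has a real initial state from which every Nash equilibrium has its first control component equal to $w$ almost everywhere on $E$. The condition on $E$ is sharp, because every game of the class has an equilibrium that is analytic on an open dense set. For suitable initial states, no piecewise polynomial approximation of fixed degree converges uniformly to an equilibrium state with order above one, whatever the mesh. Likewise, the controls of the regularized smoothing method can fail any prescribed rate of convergence.

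**Keywords** Dynamic game · Differential variational inequality · Regularity · Relay system · Smoothing · Regularization

**Mathematics Subject Classification** 90C33 · 91A23 · 49N60

## 1 Introduction

In a dynamic Nash equilibrium problem with shared constraints, each player steers a state by a control, and the rivals' decisions affect both the player's cost and the player's admissible controls. Building on Pang and Stewart [11], Chen and Wang [5] showed that equilibria of such games can be obtained from a differential variational inequality (DVI). For linear dynamics, convex quadratic costs and a polytope $U$ of joint controls, the DVI is

$$
\begin{aligned}
\dot x(t)&=\mathcal Ax(t)+\mathcal Bu(t)+a,\\
u(t)&\in\mathcal S(x(t)):=\mathrm{SOL}(U,\,M(\cdot)+Qx(t)+q),\\
0&=\Gamma(x(0),x(T)).
\end{aligned}\tag{1}
$$

Here $x$ collects the states and adjoint variables, $\Gamma$ is affine, and $\mathrm{SOL}(U,\Psi)$ is the set of $u\in U$ with $(u'-u)^T\Psi(u)\ge0$ for all $u'\in U$. As in [5], we call the DVI monotone if $M$ is positive semi-definite.

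Chen and Wang proved that a monotone DVI of this kind has a classical solution on a short horizon, under an additional lower semi-continuity or singleton hypothesis. They noted that solutions are usually nonsmooth, and proposed regularization and smoothing so that high-order ODE solvers can be used. This leaves a basic question: how much regularity can be guaranteed for at least one equilibrium? The answer limits what any numerical method can achieve.

If $M$ is positive definite, then (1) is a continuous piecewise affine ODE, and its solutions consist of finitely many analytic arcs [12,16]. In the semi-definite case the switching times can accumulate, as in Fuller's problem [17], and their order can be chaotic [18]. For nonlinear single-input control-affine systems, Sussmann [14] proved that analyticity of the data allows any control to be replaced by one that is analytic on an open dense set. He also showed that this fails for $C^\infty$ data, using a system that depends on the control to be realized. Boarotto and Sigalotti [2] proved that, for generic single-input systems, time-optimal controls are smooth outside a countable set. One might therefore expect a linear-quadratic game with constant coefficients to have an equilibrium that is smooth at almost every time.

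We show that this is false, and we find the exact limit of the failure.

- One fixed two-player game with a monotone DVI can force an arbitrary measurable function with values in $[0,1]$ on an arbitrary closed nowhere dense set of times, for every horizon $T\le1$ (Theorem 2). Only the initial state changes, and the conclusion holds for every Nash equilibrium. The set can have measure arbitrarily close to $T$.
- Every convex linear-quadratic game with a compact polyhedral control set and a monotone DVI has an equilibrium that is analytic on an open dense set (Theorem 3). So no closed set with an interior point has the preceding property.
- For suitable initial states of the fixed game, piecewise polynomials of fixed degree cannot approximate an equilibrium state uniformly with order above one, even on freely chosen meshes. The regularized smoothing controls admit no general convergence rate (Theorem 4).

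In particular, the high order obtained by switch detection under regularity assumptions [10] cannot extend to all monotone DVIs.

The main difficulty is to control all equilibria. In optimal control, unwanted trajectories can be removed by a terminal constraint or a nonconvex cost. Our game has neither, and every solution of its first-order conditions is an equilibrium. We overcome this by building a regularization into the game, with the terminal error as its parameter. Any positive value of the parameter produces a smaller terminal error, so the parameter vanishes in every equilibrium (Theorem 1).

Several components come from other subjects. Letting one player copy the other is the device of imitation games [9]. Storing a sequence in a point of a Cantor set and reading it with clocked registers comes from analog computation [4,13], as does the use of accumulating switchings [1]. Bournez and Pouly [3] store a function in the initial state of a polynomial ODE, whose solution then approximates it. Repeating a computation so that one failed comparison does no harm is familiar from [7]. The proof of Theorem 3 adapts the method of Sussmann [14,15]. Our main new results are Theorems 1 and 2.

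Sect. 2 formulates the games and relates them to relay systems. Sect. 3 shows how a game can enforce a terminal state. Sect. 4 constructs the game with prescribed controls, and Sect. 5 proves that the result is sharp. Sect. 6 treats the consequences for approximation.

## 2 Problem formulation

We write $|\cdot|$ for the maximum norm, $\|\cdot\|_2$ for the Euclidean norm, $s^+=\max(s,0)$, and $\mathrm{med}$ for the median of three numbers.

Player $\nu\in\{1,\dots,N\}$ has the dynamics and cost

$$
\dot y_\nu=A_\nu y_\nu+B_\nu u_\nu,\quad y_\nu(0)=y_\nu^0,\qquad
\theta_\nu=\psi_\nu(y(T))+\int_0^T\varphi_\nu(y(t),u(t))\,dt,
$$

where $y=(y_\nu)$ and $u=(u_\nu)$. The private and shared constraints are written together as $u(t)\in U$. Let $\mathcal U\subset L^2$ be the set of controls satisfying them almost everywhere. A control $u\in\mathcal U$ is a *Nash equilibrium* if no player $\nu$ can decrease $\theta_\nu$ by changing $u_\nu$ while keeping $u\in\mathcal U$.

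Define the adjoint variables by

$$
\dot v_\nu=-A_\nu^Tv_\nu-\nabla_{y_\nu}\varphi_\nu(y,u),\qquad v_\nu(T)=\nabla_{y_\nu}\psi_\nu(y(T)).
$$

The $L^2$ gradient of $\theta_\nu$ with respect to $u_\nu$ is $\nabla_{u_\nu}\varphi_\nu+B_\nu^Tv_\nu$. For quadratic costs these gradients together have the form $Mu+Qx+q$, where $x=(v,y)$. This defines the DVI (1).

**Assumption 1** The set $U$ is a nonempty compact polytope, the functions $\psi_\nu$ and $\varphi_\nu$ are convex polynomials of degree at most two, and $u^TMu\ge0$ for all $u$.

By convexity, every solution of (1) gives a Nash equilibrium; see also [5, Theorem 1]. The next lemma is standard.

**Lemma 1** *Under Assumption 1, the DVI (1) has a solution for every $T>0$ and every initial state. A weak $L^2$ limit of solution controls is a solution control, and the corresponding functions $x$ converge uniformly.*

*Proof* A control $u\in\mathcal U$ determines $x=x[u]$, by integrating $y$ forward and $v$ backward. Weak convergence of $u$ implies uniform convergence of $x[u]$. Let $\mathcal T(u)$ be the set of $\tilde u\in\mathcal U$ with $\tilde u(t)\in\mathcal S(x[u](t))$ almost everywhere. It is nonempty by measurable selection. By Minty's lemma it is described by

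$$
\langle Mu'+Qx[u]+q,\ u'-\tilde u\rangle_{L^2}\ge0\qquad\text{for all }u'\in\mathcal U .
$$

Hence $\mathcal T$ has convex values and a weakly closed graph on the weakly compact metrizable set $\mathcal U$. This proves the second assertion. The Kakutani–Fan–Glicksberg theorem gives the first. □

All games that we construct have two players with controls $u_1,u_2\in[0,1]^m$ and states $y_1$ and $y_2=(\xi,z)$. They have the form

$$
\begin{aligned}
&\dot y_1=u_1,\qquad \dot\xi=u_2,\qquad \dot z=Az+Bu_2,\qquad y_1(0)=\xi(0)=0,\\
&\theta_1=\tfrac12\|y_1(T)-\xi(T)-Dz(T)\|_2^2+\tfrac12\int_0^T\|u_1-u_2-Cz\|_2^2\,dt,\\
&\theta_2=\tfrac12\int_0^T\|u_2-u_1\|_2^2\,dt,
\end{aligned}\tag{2}
$$

with rational matrices $A,B,C,D$. Each cost is strongly convex in the player's own control. Moreover $u^TMu=\|u_1-u_2\|_2^2$, so Assumption 1 holds and equilibria exist.

We describe these games through relays. Let $H(s)$ be $\{0\}$ for $s<0$, $[0,1]$ for $s=0$ and $\{1\}$ for $s>0$, and put $\mathrm{sgn}=2H-1$. A *PL function* is obtained from rational affine functions by finitely many rational linear combinations and operations $s\mapsto s^+$. This class is closed under $\max$, $\min$, $\mathrm{med}$ and absolute values. A *relay problem* is

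$$
\dot z=Az+B\omega,\qquad \omega_i(t)\in H\big(f_i(z(t),z(T))\big)\ \text{ a.e.},\qquad z(0)=z^0,\tag{3}
$$

where $A,B$ are rational and the switching functions $f_i$ are PL. It is *causal* if the $f_i$ do not depend on $z(T)$.

We use three conventions.

1. Each occurrence of $H$ or $\mathrm{sgn}$ denotes a separate relay.
2. The number $1$ and any real parameters are stored as states with derivative zero.
3. A variable that does not occur in the drift $Az$ may take as its initial value the terminal value of a previously defined variable. To obtain the form (3), store its increment since time $0$ as the state, and substitute the sum of that increment and the initial value in the switching functions.

**Lemma 2** *Let a relay problem and a bounded set $Z$ of initial states be given. There is a game of the form (2) with the following property. For every $T\in(0,1]$ and $z^0\in Z$, the game has an initial state such that, in every Nash equilibrium, the leading components of $u_1$ form the control $\omega$ of a solution of (3).*

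*Proof* Suppose first that the switching functions are linear, say $f=Cz(t)+Dz(T)$, and consider (2). Player 2 is optimal exactly when $u_2=u_1$. Then $y_1=\xi$, and the gradient of $\theta_1$ with respect to $u_1$ is $-Cz(t)-Dz(T)$. So Player 1 is optimal exactly when $u_1$ satisfies the relay conditions in (3).

It remains to remove the operations $s\mapsto s^+$. Take an innermost occurrence $\sigma^+$, where $\sigma(t)=c^Tz(t)+d^Tz(T)$. The velocity $\dot z$ is bounded uniformly over all controls with values in the unit box, all $z^0\in Z$ and all $T\le1$. Hence there is a positive integer $L$ such that always

$$
|\dot\sigma|\le L,\qquad |\sigma(0)-(c+d)^Tz^0|\le LT .
$$

Store $c^Tz^0$ as a constant, so that $\sigma(0)$ is a linear function of the terminal state. Add the variables

$$
\begin{aligned}
\dot g&\in2L\big(H(\sigma(0)-g)+H(-g)\big)-L, & g(0)&=((c+d)^Tz^0)^+,\\
\dot h&\in2L\big(H(\sigma-h)+H(-h)\big)-L, & h(0)&=g(T).
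\end{aligned}
$$

We have $\dot g=-L$ when $g>\sigma(0)^+$, and $\dot g\ge L$ when $g<\sigma(0)^+$. Therefore $g(T)=\sigma(0)^+$. In the same way $|h-\sigma^+|$ is nonincreasing, and so $h=\sigma^+$ on $[0,T]$. This holds whatever values the other relays take.

We can thus replace this occurrence of $\sigma^+$ by $h$. The new switching functions are linear, and the new initial states lie in a bounded set. Finitely many such steps give a problem with linear switching functions, each solution of which yields a solution of (3). □

## 3 Enforcing a terminal state

Define

$$
\mathrm{Tr}(\Delta,e)=H(\min(\Delta,e))-H(\min(-\Delta,e)).
$$

Suppose that $\dot x\in K\,\mathrm{Tr}(r-x,e)$ and $|\dot r|\le K_0<K$. While $e<0$, the variable $x$ is constant. While $e>0$, the distance $|x-r|$ decreases at rate at least $K-K_0$ until it vanishes, and then it stays zero.

The following system, which we call the *reader*, has variables $c\in R^2$ and $a,b,s\in R^d$. With $\delta=|c_1|+|c_2|$, it is

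$$
\begin{aligned}
\dot c_1&\in-4\,\mathrm{sgn}\,c_2,\qquad \dot c_2\in4\,\mathrm{sgn}\,c_1,\\
\dot b_i&\in2\,\mathrm{Tr}\big(3\min(a_i,\delta-a_i)-b_i,\ c_2\big),\\
\dot a_i&\in2\,\mathrm{Tr}(b_i-a_i,\ -c_2),\\
\dot s_i&\in2H\big(\min(c_2,\,2a_i-\delta)\big).
\end{aligned}\tag{4}
$$

A *tape* is a sequence $(\pi_k)_{k\ge0}$ in $\{0,1\}^d$. The map $p\mapsto3\min(p,1-p)$ sends each of $[0,\frac13]$ and $[\frac23,1]$ onto $[0,1]$. By compactness, every tape therefore has a *code*: a sequence $(p_k)$ in $[0,1]^d$ such that $p_{k+1}=3\min(p_k,1-p_k)$ componentwise, $p_{k,i}\le\frac13$ if $\pi_{k,i}=0$, and $p_{k,i}\ge\frac23$ if $\pi_{k,i}=1$.

**Lemma 3** *Let $(p_k)$ be the code of a tape, $j\ge0$ and $\delta>0$. Start (4) from $c=(\delta,0)$, $a=\delta p_j$ and $b=s=0$. Then it has a unique trajectory. Along it, $|c_1|+|c_2|=\delta$ and $a,b\in[0,\delta]^d$. The point $c$ equals $(\delta,0)$ exactly at the times $k\delta$, $k=0,1,\dots$, and*

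$$
a(k\delta)=\delta p_{j+k},\qquad s(k\delta)=\delta\sum_{i=0}^{k-1}\pi_{j+i}.
$$

*Proof* Away from the origin, whenever one coordinate of $c$ vanishes, the other gives it a fixed nonzero velocity. So $c$ moves counterclockwise around the square $|c_1|+|c_2|=\delta$ with period $\delta$.

During the first half period $c_2>0$. Then $a$ is constant, $\dot s=2\pi_j$, and $b$ moves at speed $2$ to $\delta p_{j+1}$. It arrives in time, since the distance is at most $\delta$. During the second half period $c_2<0$. Then $b$ and $s$ are constant, and $a$ moves to $b$. The same argument applies to each later period. □

The next lemma gives one initial state that serves all positive tolerances.

**Lemma 4** *For each $d$ there is a relay problem with a PL output $\hat s\in R^d$ and a constant parameter $\varepsilon$, occurring only in switching functions, with the following property. Let $T\in(0,1]$, and let $\xi^*:[0,T]\to R^d$ be absolutely continuous, with $\xi^*(0)=0$ and $\dot\xi^*\in[0,1]^d$. There is an initial state, lying in a fixed bounded set and independent of $\varepsilon$, such that for every $\varepsilon>0$ every solution satisfies*

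$$
|\hat s(t)-\xi^*(t)|\le54\varepsilon\qquad(0\le t\le T).
$$

*Proof* Put $\delta_n=3^{-n}T$. For $n\ge0$ and $0\le k<3^n$ define, componentwise,

$$
\pi_{3^n+k}=\big\lfloor\xi^*((k+1)\delta_n)/\delta_n\big\rfloor-\big\lfloor\xi^*(k\delta_n)/\delta_n\big\rfloor\in\{0,1\}^d .
$$

These blocks of indices are disjoint. Set the other entries to zero, let $(p_k)$ be the code, and store $p=p_0$ as a constant. The vector $r=(r_0,\dots,r_d)=(T-t)(1,p)$ is generated by $\dot r=-(1,p)$.

We first select a scale comparable to $\varepsilon$. We use a spiral of the type found in [8]:

$$
\dot g_1\in-\mathrm{sgn}\,g_1-2\,\mathrm{sgn}\,g_2,\qquad
\dot g_2\in2\,\mathrm{sgn}\,g_1-\mathrm{sgn}\,g_2,\qquad g(0)=(2T,0).
$$

Every solution crosses the axes transversally away from the origin. In the first quadrant it moves from $(\varrho,0)$ to $(0,\varrho/3)$ in time $\varrho/3$, and the other quadrants are symmetric. Number the quadrants $0,1,2,3$ counterclockwise. Then $g$ lies in the open quadrant $k\bmod4$ during *stage* $k$, which is the interval where $\delta_{k+1}<T-t<\delta_k$.

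Put $e_0=\min(g_1,g_2)$, $e_1=\min(-g_1,g_2)$ and $e_2=\min(-g_1,-g_2)$. For $j=0,1,2$ introduce $h^j\in R^{1+d}$ by

$$
\dot h^j_i\in40\,\mathrm{Tr}\big(r_i-h^j_i,\ \min(e_j,\,r_0-\varepsilon)\big),\qquad h^j(0)=T(1,p).
$$

Consider the times with $T-t>\varepsilon$. The vector $h^j$ moves only in the stages $k\equiv j\pmod4$. By induction, it begins such a stage at $\delta_{\max(k-3,0)}(1,p)$, within $26\delta_k$ of $r$. The stage lasts $2\delta_k/3$, and the distance decreases at rate at least $39$. So $h^j$ ends the stage at $\delta_{k+1}(1,p)$. Once $T-t<\varepsilon$, all three vectors are constant.

It follows that, for at least two values of $j$,

$$
h^j(T)=\delta_n(1,p)\quad\text{for some }n=n(j)\text{ with }\delta_n\le27\varepsilon. \tag{5}
$$

Indeed, if $\varepsilon\ge T$, this holds for all $j$ with $n=0$. Otherwise $\delta_{k+1}<\varepsilon\le\delta_k$ for some $k$, and it holds with $n\ge k-2$ for every $j\not\equiv k\pmod 4$.

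For each $j$ add two readers. Both start from $c=(h^j_0(T),0)$ and $b=s=0$. The first starts from $a=(h^j_1(T),\dots,h^j_d(T))$. The second starts from the terminal value of $a$ in the first. Let $s^j$ be the variable $s$ of the second reader.

If (5) holds, the first reader completes exactly $3^n$ periods, so the second starts from $a=\delta_np_{3^n}$. Lemma 3 gives

$$
s^j(k\delta_n)=\delta_n\lfloor\xi^*(k\delta_n)/\delta_n\rfloor\qquad(0\le k\le3^n).
$$

Within one period, the components of $s^j$ and $\xi^*$ are nondecreasing and grow by at most $\delta_n$. Hence $|s^j-\xi^*|\le2\delta_n\le54\varepsilon$. Since this holds for at least two values of $j$, it holds for the componentwise median $\hat s=\mathrm{med}(s^0,s^1,s^2)$. □

**Theorem 1** *Let a causal relay problem and a bounded set $Z$ of initial states be given. There is a game of the form (2) with the following property. Let $T\in(0,1]$, and let $(z^*,\omega^*)$ be a solution of the relay problem on $[0,T]$ with $z^*(0)\in Z$. Then the game has an initial state such that, in every Nash equilibrium, the leading components of $u_1$ form the control of a solution $z$ of the relay problem with*

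$$
z(0)=z^*(0),\qquad z(T)=z^*(T).
$$

*Proof* Let $\omega$ be any control with values in the unit box, and let $\dot z=Az+B\omega$ with $z(0)=z^*(0)$. Put $\xi=\int_0^t\omega$, $\xi^*=\int_0^t\omega^*$ and $\Delta=\xi-\xi^*$. Integration by parts gives

$$
z(t)-z^*(t)=B\Delta(t)+\int_0^tA\exp(A(t-s))B\Delta(s)\,ds .
$$

So there is a positive integer $L$, depending only on the relay problem, such that

$$
|z(t)-z^*(t)|\le L\max_{s\le t}|\Delta(s)|,\qquad |f(z(t))-f(z^*(t))|\le L\max_{s\le t}|\Delta(s)|. \tag{6}
$$

Store $z^*(T)$ as a constant, add the states $\xi$, and define the PL function

$$
e=|z(T)-z^*(T)| .
$$

Attach the problem of Lemma 4 for $\xi^*$, with $\varepsilon=e/(216L)$. Replace the original relay conditions by

$$
\omega_i\in H\Big(f_i(z)+\mathrm{med}\big(-e,\ 3L(\hat s_i-\xi_i),\ e\big)\Big). \tag{7}
$$

The equations of the resulting relay problem do not depend on $z^*$ or $T$, and its initial states lie in a bounded set. We show that each of its solutions has $e=0$.

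Suppose that $e>0$, and put $\eta=e/(4L)$. By Lemma 4, $|\hat s-\xi^*|\le\eta$. Assume that $|\Delta|$ reaches $3\eta$, for the first time at $t_1$. We treat the case $\Delta_i(t_1)=3\eta$; the negative case is symmetric. Let $t_0<t_1$ be the last earlier time with $\Delta_i(t_0)=2\eta$.

On $(t_0,t_1)$ we have $\hat s_i-\xi_i<-\eta$. As $e=4L\eta$, the median in (7) is less than $-3L\eta$ there. By (6), $f_i(z)\le f_i(z^*)+3L\eta$. Hence the argument of $H$ in (7) is strictly less than $f_i(z^*)$. Since $H$ is monotone, $\omega_i\le\omega_i^*$ almost everywhere on $(t_0,t_1)$. This contradicts $\Delta_i(t_1)>\Delta_i(t_0)$.

Thus $|\Delta|<3\eta$ on $[0,T]$. Now (6) gives $e\le3L\eta=\frac34e$, which is impossible. Therefore $e=0$, the median in (7) vanishes, and $z$ solves the original problem with the required endpoints. Lemma 2 supplies the game. □

## 4 Equilibria with prescribed controls

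In view of Theorem 1, we need a causal relay problem whose endpoints determine a control on a given nowhere dense set. The problem below performs short tests in the gaps of the set. Each test compares the time and the integral of the control with an entry of a tape. The terminal state certifies that no test was omitted.

**Lemma 5** *There are a causal relay problem and a bounded set $Z$ with the following property. Let $T\in(0,1]$, let $E\subset[0,T]$ be closed and nowhere dense, and let $w:[0,T]\to[0,1]$ be measurable. Then there is a solution $z^*$ with $z^*(0)\in Z$ such that every solution $(z,\omega)$ with the same two endpoints satisfies*

$$
\int_0^t\omega_1(s)\,ds=\int_0^tw(s)\,ds\qquad\text{for all }t\in E .
$$

*Proof* *The system.* The states include the time $t$, a constant $p\in[0,1]^3$, and a variable $\zeta$ with $\dot\zeta=\omega_1\in H(0)$. They also include the working variables

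$$
X=(\tau,\kappa,r,R,l,c,a,b,s),
$$

where $\tau,\kappa$ are scalars, $r$, $R$ and $l$ have $3$, $4$ and $2$ components, and $(c,a,b,s)$ are the variables of a reader with $d=3$. The *working equations* are (4) and

$$
\dot\tau=1,\quad\dot\kappa=-1,\quad\dot r=p,\quad\dot R=-2(\tau,r),\quad
\dot l=\Big(t-\tau,\ \frac{1+\zeta}3\Big). \tag{8}
$$

Put $g=\min(\tau,\kappa)$. To each scalar right-hand side in (4) and (8) we add $12\big(H(-g^+)-H(-g^+)\big)$, formed with two separate relays. This term vanishes when $g>0$, and it is free in $[-12,12]$ when $g\le0$.

Define the PL functions

$$
\begin{aligned}
\Lambda_0&=\big|\big(r,\ l,\ b,\ s,\ c_2,\ R-(c_1,a)\big)\big|,\\
\Lambda_1&=\max\big\{|R|,\ |c_2|,\ -c_1,\ |s_1-l_1|,\ |s_2-l_2|-c_1,\ c_1-2a_3\big\},\\
\Phi&=\max\Big\{|h-g^+|,\ \min\big(g,\ \max(\Lambda_0-12\tau,\ \Lambda_1-12\kappa)\big)\Big\}.
\end{aligned}
$$

The last three states $h,S,V$ satisfy

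$$
\dot h\in\mathrm{sgn}(0),\qquad\dot S=h,\qquad\dot V\in H(\Phi).
$$

All states start from zero, except the constants $1$ and $p$.

*The tape.* We may assume that $E\ne\emptyset$. Let $W(t)=\int_0^tw$. Since $E$ is nowhere dense, there are distinct points $t_n\in(0,T)\setminus E$, $n\ge1$, whose set of accumulation points is $E$. Each $t_n$ is isolated from the others, so they have pairwise disjoint interval neighborhoods $G_n\subset(0,T)$.

Put $k_0=0$. Given an integer $k_n>k_{n-1}$, define

$$
i_n=\lfloor k_nt_n\rfloor,\qquad
J_n=\Big[\frac{i_n}{k_n},\frac{i_n+1}{k_n}\Big],\qquad
j_n=\Big\lfloor k_n\frac{1+\overline W_n}3\Big\rfloor,
$$

where $\overline W_n\in[0,1]$ is the mean of $W$ on $J_n$. Choose $k_n$ so large that the interval with the same center as $J_n$ and three times its length lies in $G_n$, and that

$$
i_n,\ j_n\in[k_{n-1},\ k_n-k_{n-1}].
$$

These bounds allow us to choose the first two components of a tape, block by block, so that

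$$
\sum_{k<k_n}\pi_{k,1}=i_n,\qquad\sum_{k<k_n}\pi_{k,2}=j_n\qquad(n\ge1).\tag{9}
$$

Set $\pi_{k,3}=1$ exactly when $k\in\{k_1,k_2,\dots\}$. Let $p=p_0$ be the first term of the code of this tape.

*The solution $z^*$.* Take $\zeta=W$. On $J_n$ put $\ell=1/k_n$ and solve the working equations, starting at the left endpoint from

$$
\kappa=\ell,\qquad R=(c_1,a)=\ell^2(1,p),
$$

with the other working variables zero. Thus $\Lambda_0=0$ at the left endpoint. The reader has period $\delta=\ell^2$ and completes $k_n$ periods. By Lemma 3 and (9), at the right endpoint

$$
R=0,\quad c=(\delta,0),\quad s_1=l_1=\delta i_n,\quad s_2=\delta j_n,\quad
l_2=\delta k_n\frac{1+\overline W_n}3,\quad a_3\ge\tfrac23\delta .
$$

Hence $\Lambda_1\le0$ there. At both endpoints $|X|\le\ell$. Join these values linearly to zero on the two adjacent intervals of length $\ell$. Do this for every $n$, and put $X=0$ at all remaining times.

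The function $X$ is $4$-Lipschitz, and the right-hand sides of the working equations are bounded by $4$ along it. Outside the interiors of the $J_n$ we have $g=0$, so the added free terms can produce the required velocity.

Along $X$, the functions $\Lambda_0$ and $\Lambda_1$ are $12$-Lipschitz. Therefore $\Lambda_0\le12\tau$ and $\Lambda_1\le12\kappa$ on each $J_n$. Take $h=g^+$, which is $1$-Lipschitz. Then $\Phi=0$, and we can take $V=0$. This defines a solution with

$$
X(T)=0,\qquad V(T)=0,\qquad S(T)=\sum_{n\ge1}\frac1{4k_n^2}. \tag{10}
$$

*Other solutions.* Consider any solution with the same endpoints. Since $V(T)=0$ and $\Phi$ is continuous, $\Phi\le0$ everywhere. Thus $h=g^+$, and $\Lambda_0\le12\tau$, $\Lambda_1\le12\kappa$ wherever $g>0$.

We have $g(0)=g(T)=0$. Let $(\alpha,\beta)$ be a component of $\{g>0\}$, and put $\ell=\beta-\alpha$. The working equations hold on this interval. In particular $\kappa(\alpha)>0$ and $\tau(\beta)>0$, which forces $\tau(\alpha)=\kappa(\beta)=0$. Consequently

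$$
\tau=t-\alpha,\qquad\kappa=\beta-t,\qquad\Lambda_0(\alpha)=0,\qquad\Lambda_1(\beta)\le0 .
$$

From (8) and $R(\beta)=0$ we obtain $(c_1,a)(\alpha)=R(\alpha)=\ell^2(1,p)$. So Lemma 3 applies with $\delta=\ell^2>0$.

The conditions $c_2(\beta)=0$ and $c_1(\beta)\ge0$ show that $\ell=k\delta$ for a positive integer $k$, that is, $\ell=1/k$. The condition $2a_3(\beta)\ge\delta$ gives $\pi_{k,3}=1$, so $k=k_n$ for some $n$. The condition $s_1(\beta)=l_1(\beta)$ reads $\delta i_n=\alpha\ell$. Hence $[\alpha,\beta]=J_n$. Finally, $|s_2(\beta)-l_2(\beta)|\le\delta$ gives

$$
\Big|j_n-k_n\frac{1+\overline\zeta_n}3\Big|\le1, \tag{11}
$$

where $\overline\zeta_n$ is the mean of $\zeta$ on $J_n$.

This component contributes $1/(4k_n^2)$ to $S(T)=\int_0^Tg^+$. By (10), every $J_n$ must occur. Thus (11) holds for all $n$, and $|\overline\zeta_n-\overline W_n|\le6/k_n$. Since $\zeta-W$ is $1$-Lipschitz, we get $|\zeta(t_n)-W(t_n)|\le7/k_n\to0$. Every point of $E$ is an accumulation point of $(t_n)$, so $\zeta=W$ on $E$. □

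We write $u_{11}$ and $y_{11}$ for the first components of the control and state of Player 1.

**Theorem 2** *There is a two-player game of the form (2) with the following property. For every $T\in(0,1]$, every closed nowhere dense set $E\subset[0,T]$ and every measurable $w:[0,T]\to[0,1]$, there is a real initial state from which Nash equilibria exist and all of them satisfy*

$$
u_{11}(t)=w(t)\qquad\text{for almost all }t\in E .
$$

*If $w$ vanishes outside $E$, the initial state can be chosen so that $u_{11}=w$ almost everywhere on $[0,T]$ in every Nash equilibrium.*

*Proof* Apply Theorem 1 to the relay problem of Lemma 5. This fixes the game. Given $T$, $E$ and $w$, use the solution $z^*$ that Lemma 5 provides for $E\cup\{0,T\}$. Equilibria exist by Lemma 1, and in each of them $y_{11}(t)=\int_0^tw$ on $E\cup\{0,T\}$.

Two absolutely continuous functions that agree on a set have equal derivatives almost everywhere on it. This proves the first assertion. If $w=0$ outside $E$, then the nondecreasing function $y_{11}$ has zero increment on each complementary interval. Hence $u_{11}=0$ almost everywhere on those intervals. □

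*Remark 1* Let $w$ be the indicator function of a Cantor set $E$ of measure close to $T$. Every representative of $w$ is discontinuous at each density point of $E$. So no equilibrium control is Riemann integrable or of bounded variation, even after modification on a null set. Taking $d$ independent copies of the game prescribes $d$ control components at once.

*Remark 2* The game satisfies Assumptions 1 and 2 of [5]. We do not impose the additional hypothesis under which classical solutions are obtained there. The game has a large fixed dimension, and the initial state depends on $T$, $E$ and $w$. We make no claim about generic or rational initial states, or about zero-sum games.

## 5 Analyticity on an open dense set

We now show that the condition on $E$ cannot be weakened. An *analytic system* on a connected open set $\Omega\subset R\times R^n$ is

$$
\dot x=f(t,x)+G(t,x)u,\qquad u\in P(t,x)=\mathrm{conv}\{v_0(t,x),\dots,v_k(t,x)\},
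$$

where $f$, $G$ and the $v_i$ are real analytic. Its *rank* is $\max_\Omega\dim P$. An *arc* is the graph of $x$ over a nondegenerate subinterval. To *shrink* means to pass to a smaller arc and a connected neighborhood of it.

**Lemma 6** *Let $(x,u)$ be a trajectory of an analytic system, or of the first two lines of (1) under Assumption 1. Some arc lies in a connected analytic submanifold $\mathcal M$ of $(t,x)$-space, having $t$ as one of its coordinates, such that:*

(a) *an analytic function on a connected open subset of $\mathcal M$ that vanishes on a subarc vanishes identically;*

(b) *the admissible controls for which $(1,\dot x)$ is tangent to $\mathcal M$ form the convex hull of finitely many analytic functions on $\mathcal M$.*

*Thus the arc belongs to an analytic system on $\mathcal M$, all of whose trajectories are trajectories of the original system.*

*Proof* Take an analytic submanifold of least dimension that contains an arc. Suppose that a nonzero analytic function vanishes on a subarc, which we may assume lies in one chart. Choose a partial derivative of least order that does not vanish identically on this subarc. It is a first derivative of a function $\chi$ that does vanish there. Near a suitable point, $\{\chi=0\}$ is a submanifold of smaller dimension containing an arc. This contradiction proves (a).

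By (a), we can shrink so that each of finitely many given analytic functions is everywhere positive, everywhere negative or identically zero. At a point where $x$ is differentiable, $\mathcal M$ has a tangent vector with $t$-component $1$. So, after shrinking, $\mathcal M$ is a graph over $t$ and some of the coordinates of $x$. Tangency is then a finite system of equations that are affine in $u$ with analytic coefficients, and $u(t)$ satisfies it almost everywhere.

For an analytic system, the set in (b) is the image under $\lambda\mapsto\sum\lambda_iv_i$ of a simplex cut by such equations. For (1), the graph of $\mathcal S$ is a finite union of polyhedra, one for each face of $U$, and $\mathcal S(x)$ is convex. So the set in (b) is the convex hull of finitely many polytopes given by linear inequalities with analytic coefficients. In both cases, shrink so that all minors of the augmented coefficient matrices have constant sign. Then the feasible bases do not change, and Cramer's rule gives analytic vertices. □

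**Lemma 7** *Every trajectory of an analytic system can be replaced by one with the same time interval and endpoints whose control is analytic on some open subinterval.*

*Proof* We use induction on the rank $d$, for all state dimensions $n$ at once. It suffices to make the replacement on a subinterval. The restriction in Lemma 6 does not increase the rank, so we may assume that (a) holds with $\mathcal M=\Omega$. If $d=0$ or $n=0$, the control $v_0(t,x(t))$ does what is required.

Otherwise, renumber and shrink so that $v_0,\dots,v_d$ are affinely independent on $\Omega$. Put $F_i=f+Gv_i$, and write $u=\sum_i\lambda_i(t)v_i$ with measurable convex weights. Fix interior times $t_0<t_1$. Let $\mathcal R$ be the set of states reachable at time $t_1$ from $(t_0,x(t_0))$ within $\Omega$.

Suppose that $x(t_1)$ is an interior point of $\mathcal R$. For $t_2>t_1$ close to $t_1$, solve $\dot{\tilde x}=F_0(t,\tilde x)$ backward from $\tilde x(t_2)=x(t_2)$. Then $\tilde x(t_1)\in\mathcal R$. Concatenation gives a replacement that is analytic on $(t_1,t_2)$.

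Suppose instead that $x(t_1)$ is a boundary point. The maximum principle for boundary points of reachable sets [6, Sect. 5.1] gives an absolutely continuous $p(t)\ne0$ on $[t_0,t_1]$ with

$$
\dot p=-\sum_i\lambda_i(\partial_xF_i)^Tp,
$$

such that, almost everywhere, $\lambda_i(t)>0$ only if $i$ maximizes $p^TF_i$. Shrink so that each continuous function $p^T(F_i-F_j)$ has constant sign, possibly zero, along the arc.

If one of these functions is nonzero, the points $v_i$ with maximizing indices span a proper face of $P$ along the arc. By (a), their convex hull has dimension less than $d$ on all of $\Omega$. The induction hypothesis applies to the system with only these points.

It remains to treat the case in which all $p^TF_i$ agree along the arc. Write $v_i=\sum_{j=0}^d\gamma_{ij}v_j$, with analytic $\gamma_{ij}$ and $\sum_j\gamma_{ij}=1$. Then $F_i=\sum_j\gamma_{ij}F_j$, and $\sum_j(p^TF_j)\nabla_x\gamma_{ij}=0$ along the arc. Therefore

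$$
\dot p=-\sum_{j=0}^d\beta_j(t,x,u)(\partial_xF_j)^Tp, \tag{12}
$$

where the $\beta_j$ are the barycentric coordinates of the orthogonal projection of $u$ onto the affine hull of $v_0,\dots,v_d$. They are analytic, and affine in $u$. Thus $(x,p)$ is a trajectory of an analytic system with the same control set $P$.

Apply Lemma 6 to this lifted system, and call the resulting manifold $\mathcal Z$. If the system on $\mathcal Z$ has rank less than $d$, we apply the induction hypothesis and discard $p$. We finish by showing that its rank cannot be $d$.

If it were, then after shrinking the affine tangency equations would hold on all of $P$. The lifted vector fields for $u=v_0,\dots,v_d$ would be tangent to $\mathcal Z$. Put $X_j=\partial_t+F_j$. For a vector field $Y$ on $\Omega$ with zero $t$-component, (12) shows that the derivative of $p^TY$ along the $j$-th lifted field is $p^T[X_j,Y]$. By (a), the functions $p^T(X_i-X_j)$ vanish on $\mathcal Z$. Repeated differentiation shows that $p$ annihilates the ideal generated by these differences in the Lie algebra $\mathcal L$ generated by $X_0,\dots,X_d$.

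The algebra $\mathcal L$ is spanned by $X_0$ and this ideal. Since $p\neq0$, its values span a space of dimension at most $n$ at each point of the arc. By (a), the same holds on $\Omega$, and after shrinking this dimension is constant. As $\dim\Omega=n+1$, the Frobenius theorem gives a nonconstant analytic function, near a point of the arc, that is annihilated by every $X_j$. It is constant along a subarc, contrary to (a). □

**Theorem 3** *Suppose that Assumption 1 holds. For every solution of (1) there is a solution with the same $x(0)$ and $x(T)$ whose control is analytic on an open dense subset of $[0,T]$. In particular, for every horizon and initial state, the game has a Nash equilibrium with this regularity.*

*Proof* Enumerate the open intervals $I_1,I_2,\dots\subset(0,T)$ with rational endpoints. Start from the given control $u^0$ and $O_0=\emptyset$. If $I_k$ meets $O_{k-1}$, put $u^k=u^{k-1}$ and $O_k=O_{k-1}$. Otherwise, use Lemmas 6 and 7 to change the solution only inside $I_k$, so that its control $u^k$ is analytic on an open subinterval of $I_k$. Add this subinterval to $O_{k-1}$ to form $O_k$.

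Each $u^k$ is a solution control with the original endpoints. By Lemma 1, so is a weak cluster point of $(u^k)$. This cluster point agrees with $u^k$ on $O_k$ for every $k$, and the open set $\bigcup_kO_k$ is dense. □

**Corollary 1** *Let $0<T\le1$, and let $E\subset[0,T]$ be closed. The following statements are equivalent.*

(i) *$E$ is nowhere dense.*

(ii) *For every measurable $w:E\to[0,1]$ there are a game satisfying Assumption 1 and an initial state such that $u_{11}=w$ almost everywhere on $E$ in every Nash equilibrium.*

*Proof* Theorem 2 shows that (i) implies (ii). If $E$ contains an interval, take for $w$ the restriction of a continuous nowhere differentiable function. Theorem 3 shows that (ii) fails. □

## 6 Limits of discretization, regularization and smoothing

Let $\Sigma_{k,r}$ be the set of piecewise polynomials on $[0,T]$ with at most $k$ pieces, each of degree at most $r$. The breakpoints are arbitrary, and continuity is not required. Equilibrium states are Lipschitz, so their uniform distance from $\Sigma_{k,r}$ is always $O(1/k)$.

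The regularized smoothing method of [5] replaces the inclusion in (1) by

$$
u=\int_R\Pi_U\big(u-(Mu+Qx+q)-\lambda u-\mu s\mathbf 1\big)\rho(s)\,ds. \tag{13}
$$

Here $\lambda>0$, $\mu\ge0$, $\Pi_U$ is the Euclidean projection, $\mathbf 1=(1,\dots,1)^T$, and $\rho$ is a probability density.

**Theorem 4** *Let $T\in(0,1]$. Let $\varepsilon_k>0$ tend to zero as $k\to\infty$, and let $\eta(\lambda)>0$ tend to zero as $\lambda\downarrow0$. The game of Theorem 2 has an initial state from which all Nash equilibria have the same components $u_{11}=w$ and $y_{11}=W$, and the following statements hold.*

(i) *For every degree $r$ there are infinitely many $k$ with*

$$
\inf_{s\in\Sigma_{k,r}}\ \sup_{0\le t\le T}|W(t)-s(t)|>\frac{\varepsilon_k}k .
$$

(ii) *There is a sequence $\lambda_j\downarrow0$ such that, for every $\mu\ge0$, every solution $(\tilde x,\tilde u)$ of the regularized smoothing system with parameters $(\lambda_j,\mu)$ satisfies*

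$$
\|\tilde u_{11}-w\|_{L^1}>\eta(\lambda_j).
$$

*Proof* Fix a closed nowhere dense set $E\subset[0,T]$ of measure $m_E>0$. Let $\mathcal W$ be the set of measurable functions $w:[0,T]\to[0,1]$ that vanish outside $E$, with the $L^1$ metric. It is complete, and it is not totally bounded. Every ball in $\mathcal W$ contains a set $(1-\vartheta)w_0+\vartheta\mathcal W$ with $\vartheta>0$. By Theorem 2, it suffices to find a suitable $w\in\mathcal W$. We use Baire's theorem.

Let $\mathcal F_{r,j}$ be the set of $w\in\mathcal W$ whose primitive has uniform distance at most $\varepsilon_k/k$ from $\Sigma_{k,r}$ for all $k\ge j$. This set is closed. Suppose that it contains $(1-\vartheta)w_0+\vartheta\mathcal W$. For $k\ge j$ put $L=2k(r+1)$, and choose $0=t_0<\dots<t_L=T$ dividing $E$ into $L$ parts of equal measure. Let $w_1$ and $w_2$ be the indicator functions of the unions of the odd and of the even parts.

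The primitives of $(1-\vartheta)w_0+\vartheta w_1$ and $(1-\vartheta)w_0+\vartheta w_2$ differ at $t_0,\dots,t_L$ alternately by $0$ and by $h=\vartheta m_E/L$. Their difference lies within $3\varepsilon_k/k$ of some $s\in\Sigma_{2k,r}$. For large $k$ this error is less than $h/2$. Then $s-h/2$ alternates in sign at $L+1$ points. Each polynomial piece contains at most $r+1$ of these points, so $L+1\le2k(r+1)=L$. This contradiction shows that $\mathcal F_{r,j}$ is nowhere dense.

Let $\mathcal G_j$ be the set of $w\in\mathcal W$ whose $L^1$ distance from the $\lambda^{-2}$-Lipschitz functions is at most $\eta(\lambda)$ for all $\lambda\le1/j$. This set is closed. The approximating functions can be truncated to $[0,1]$, so $\mathcal G_j$ is totally bounded by the Arzelà–Ascoli theorem. Hence it is also nowhere dense.

Choose $w$ outside all the sets $\mathcal F_{r,j}$ and $\mathcal G_j$. Then (i) holds. To obtain (ii), it remains to show that $\tilde u$ is $\lambda^{-2}$-Lipschitz for all small $\lambda$, uniformly in $\mu$.

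Equation (13) gives $\tilde u(t)\in U$. So $\tilde x=x[\tilde u]$ has a Lipschitz constant independent of $\lambda$ and $\mu$. The averaged projection in (13) is firmly nonexpansive. Thus the increments $\Delta u,\Delta x$ of the solution between any two times satisfy

$$
\|\Delta u\|_2^2\le\Delta u^T\big(\Delta u-M\Delta u-Q\Delta x-\lambda\Delta u\big).
$$

Since $M$ is positive semi-definite, $\lambda\|\Delta u\|_2\le\|Q\Delta x\|_2$. The Lipschitz constant of $\tilde u$ is therefore $O(1/\lambda)$, which proves (ii). □

With $\varepsilon_k=1/\log(k+1)$, part (i) excludes every error bound $O(k^{-1-\gamma})$ with $\gamma>0$, for all degrees at once. It concerns the best approximation of any equilibrium state. Hence it applies to every method that returns a piecewise polynomial trajectory of fixed degree, however that method chooses its mesh, its equilibrium, and its regularization and smoothing parameters.
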